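# Commitment Games with Conditional Disclosure under Limited Transparency

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that can inspect each other's commitments can share private information on the condition that it is not used against them. DiGiovanni and Clifton showed that every feasible and interim individually rational payoff of a Bayesian game is then an equilibrium payoff. Their theorem requires a trusted randomization signal, and each of the $n$ players must inspect every other player's device. We remove the signal and determine exactly which inspections are needed, assuming that inspections are error-free and that devices can send private strings. With verifiable types and one round of disclosure, the folk theorem holds for all games if and only if the inspection graph satisfies an explicit connectivity condition. A directed cycle satisfies it, so $n$ inspections replace $n(n-1)$. The characterization extends to coalitions of up to $k$ players, for which $kn$ inspections are necessary and, for large $n$, $8kn$ suffice. Finally, with three rounds and public announcements, we characterize the Bayesian Nash equilibrium outcomes on every nonempty inspection graph, allowing partially verifiable types.

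## 1 Introduction

How much must self-interested agents see of one another in order to cooperate? Private information can make rational agents fail to trade, or go to war. Being able to prove what one knows does not always help, because the recipient may exploit it. DiGiovanni and Clifton (2023) proposed a remedy for computer agents: each agent commits to a device that reveals its information only to agents whose own devices are acceptable. They proved that such devices support every feasible and interim individually rational payoff, with no incentive compatibility constraint.

That theorem rests on two demanding assumptions. Every device must inspect every other device, and all players must trust a common source of randomness. An AI developer might open its system to one auditor, but hardly to all of its competitors. The first assumption also looks hard to relax. Disclosures are simultaneous, so a sender who cannot inspect a recipient must speak before hearing whether that recipient is trustworthy.

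We show that neither assumption is needed. We keep the single round of disclosure and error-free inspection. We add only that devices hold sealed seeds chosen by their owners and can send private strings. Without the signal, some such enlargement of the messages is unavoidable (Appendix A). Our contributions are as follows.

1. For verifiable types, we prove a one-round folk theorem with no trusted randomness on every inspection graph that is *$k$-linked* (Theorem 1). The equilibria are exact and withstand coalitions of up to $k$ players. On every other graph, this conclusion fails in some finite game (Theorem 2).

   For Bayesian Nash equilibrium ($k=1$), a directed cycle suffices, and its $n$ inspections are the fewest possible. For any $k$ and all sufficiently large $n$, the minimum lies between $kn$ and $8kn$. The condition is not monotone: one additional inspection can destroy the folk theorem.

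2. We determine what further rounds achieve. With verifiable types, the folk theorem holds in two rounds exactly under a weaker graph condition, which $kn$ inspections can meet. More rounds do not relax this condition (Theorem 3).

   With three rounds and public announcements, we give the exact set of Bayesian Nash equilibrium outcomes on every graph with at least one edge, allowing partial verifiability (Theorem 4). The equilibrium conditions of Forges (2013) and of DiGiovanni and Clifton are two special cases.

## 2 Related Work

**Commitment games and program equilibrium.** Folk theorems for mutually conditional commitments were proved by Tennenholtz (2004) and Kalai et al. (2010), and for Bayesian games by Peters and Szentes (2012) and Forges (2013). Peters and Troncoso-Valverde (2013) obtain correlated outcomes and punishments from observable mechanisms followed by communication. The closest result to ours is that of DiGiovanni and Clifton (2023), from whom we take conditional disclosure and the idea of keeping a deviator uninformed. Our coalitional rationality condition adapts the strong mediated equilibria of Monderer and Tennenholtz (2009).

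Oesterheld (2019) and Cooper, Oesterheld, and Conitzer (2025) replace code comparison by simulation, under complete information and with access to all programs. Duclaux et al. (2026) study programs that receive imperfect information about an opponent, and Conitzer (2016) studies partially observable commitments. We ask instead who must inspect whom when there is information to protect.

**Monitoring and secure communication.** Identifying a deviator from local reports is a familiar problem in repeated games (Ben-Porath and Kahneman 1996; Renault and Tomala 1998; Tomala 2011) and in fault diagnosis (Preparata, Metze, and Chien 1967; Alon, Mossel, and Pemantle 2020). Our two-round condition is a variant of diagnosability in which each player knows that it is itself honest. The graph attaining our two-round bound comes from Preparata, Metze, and Chien.

Our one-round construction is a form of conditional disclosure of secrets (Gertner et al. 2000). It uses additive secret sharing, pads that cancel along a graph (Chaum 1988; see also Franklin and Yung 1995), and jointly controlled lotteries (Aumann and Maschler 1995). Here no keys are shared in advance: the inspections themselves distribute them.

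Without commitment, Kuwahara (2026) shows that cheap talk implements all communication equilibria of finite games with at least three players. The step of handing a dispute to an uninvolved player, which we use in Theorem 4, also appears there.

## 3 Preliminaries: Bayesian Games and Inspection

### 3.1 Definitions

The base game has players $N=\{1,\dots,n\}$ with $n\ge2$, standard Borel type spaces $T_i$ and action spaces $A_i$, bounded measurable payoffs $u_i(t,a)$, and a common prior $q$. We fix versions of the conditional beliefs $q(\cdot\mid t_Q)$ for $Q\subseteq N$.

A *policy* for a set of players is a Markov kernel from their types to their actions. A policy $\mu$ for $N$ induces the *feasible* payoff $x_j(t_j)=\mathbb E[u_j(t,\mu)\mid t_j]$. It is *efficient* if at no $t$ is $\mu(\cdot\mid t)$ Pareto dominated.

**Definition 1.** A policy $\mu$ is **interim individually rational (INTIR)** if for each $j$ there is a policy $\tau_{-j}$ for the other players such that
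$$x_j(t_j)\ge \mathbb E[u_j(t,a_j,\tau_{-j})\mid t_j]\qquad\text{for all }t_j,a_j.$$

Throughout, $1\le k\le n-1$. A set of players is *small* if it has at most $k$ members. The empty set is small.

**Definition 2.** A policy $\mu$ is **$k$-INTIR** if there are policies $\tau_{-S}$ for $N\setminus S$, one for each small $S$, with $\tau_{-\emptyset}=\mu$ and the following property. There is no nonempty small $Q$, type profile $t_Q$, and lottery over pairs $(S,a_S)$ with $S\subseteq Q$, such that
$$\mathbb E[u_j(t,a_S,\tau_{-S})\mid t_Q]>\mathbb E[u_j(t,\mu)\mid t_Q]\qquad\text{for all }j\in Q.$$

The subset $S$ appears because a coalition may have only some of its members break the agreement. For $k=1$, Definition 2 is equivalent to Definition 1.

An *inspection graph* $H$ is a directed graph on $N$ without loops. An edge $(i,j)$ means that $i$ inspects $j$. We write $O(i)$ for the set of players that $i$ inspects, $O(S)=\bigcup_{i\in S}O(i)$, and $\triangle$ for symmetric difference.

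Let $\mathbb G=\{0,1\}^{\mathbb N}$, with bitwise addition $\oplus$ and the uniform (fair-coin) measure. We use two standard facts. Every standard Borel space has a Borel embedding in $\mathbb G$. Every policy $\tau$ has a measurable representation $\tau(t;c)$ whose law is $\tau(\cdot\mid t)$ when $c$ is uniform on $\mathbb G$.

### 3.2 Limited transparency: Motivating example

**Example 1** (after the war example of DiGiovanni and Clifton). Three countries can settle a dispute if they reveal their military positions. A position can safely be revealed only to a country committed to peace. Country 1 inspects the device of country 2, country 2 inspects that of 3, and country 3 inspects that of 1.

Country 1 cannot tell whether country 3 is committed, but it can still disclose conditionally. Country 2 writes a random string $\kappa$ into its device, where only country 1 sees it. Country 1 sends $t_1\oplus\kappa$ to country 3. At the same moment, country 2 sends $\kappa$ to country 3 if and only if 3's device is acceptable.

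Country 2 might try to obstruct this with a device that withholds $\kappa$. But country 1 would see that device, conclude that the lone deviator is not country 3, and send $t_1$ unmasked.

Now let country 3 also inspect country 2. It then reads $\kappa$ whatever device it has submitted, and the scheme fails. Theorem 2 will show that no other one-round scheme can replace it.

## 4 Commitment Games with Limited Transparency

### 4.1 Setup

An *$R$-round commitment game on $H$* gives each player a standard Borel space of devices and proceeds as follows.

1. Knowing their types, the players simultaneously submit devices $d_i$ and seeds $\omega_i\in\mathbb G$. They may randomize privately and independently.
2. Device $d_i$ reads $t_i$, $\omega_i$, and $(d_j)_{j\in O(i)}$. Inspection does not reveal types or seeds.
3. In each of $R$ rounds, all devices simultaneously send private messages to the other devices. A message is a possibly infinite string and may include a certificate of the sender's type. Silence is allowed.
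4. Each device chooses its owner's action.

As in Kalai et al. (2010), a device is an index that determines measurable message and action rules. Rules refer only to indices, so there is no circularity. The rules are deterministic: all randomness comes from the players, who are free to rig their own.

Commitment is voluntary. Each space contains a *manual* device, whose owner sees what the device sees and chooses messages and actions freely. Inspectors learn only that it is manual. The owner of any other device takes no further part after submitting it.

A deviating coalition pools its types and randomness and chooses its devices and seeds jointly. Afterwards, its manual members act as one agent. A strategy profile is a **$k$-strong equilibrium** if no nonempty small $Q$ has, at any $t_Q$, a deviation that strictly raises every member's expected payoff given $t_Q$. For $k=1$ this is Bayesian Nash equilibrium.

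The *outcome* of a profile is the policy it induces. We call $\mu$ **$k$-implementable on $H$ in $R$ rounds** if there are devices such that $\mu$ is a $k$-strong equilibrium outcome of every $R$-round commitment game on $H$ containing them.

The model of DiGiovanni and Clifton has $R=1$, the complete graph, messages that are either a type or nothing, and a trusted signal. Their proof treats a deviator's action as independent of the realized punishment, although response functions receive the signal. We therefore read their theorem as assuming that a deviator cannot use the part of the signal that drives its punishment. Otherwise a deviator would always win at matching pennies. Our model needs no such assumption.

### 4.2 Folk theorem

The following condition describes when the scheme of Example 1 is available.

**Definition 3.** A **scenario** is a triple $(S,Q,F)$ of small sets with $S\subseteq Q$ and $S\not\subseteq F$. Its **key graph** has vertex set $N\setminus(S\cup F)$. Two vertices are joined by an undirected edge if one inspects the other and the inspected one lies outside $Q\cup O(S)$. A vertex is a **witness** if it inspects a member of $S\triangle F$.

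The graph $H$ is **$k$-linked** if, in every scenario, every vertex outside $Q$ is joined in the key graph to a witness, possibly by a path of length zero.

To interpret this, take a recipient in $S\setminus F$. It must be informed if $F$ breaks the agreement, and must stay uninformed if $S$ does so with accomplices $Q\setminus S$. A witness can tell these cases apart. An edge of the key graph can carry a key that the coalition neither chooses nor sees. For $k=1$, the scenarios are just $S=Q=\{r\}$, with $F$ empty or a single other player.

Our folk theorem has three parts. Theorem 1 constructs equilibria, Proposition 1 shows that there are no other equilibrium outcomes, and Theorem 2 shows that the graph condition cannot be weakened.

**Theorem 1.** *If $H$ is $k$-linked, then every $k$-INTIR policy of every base game is $k$-implementable on $H$ in one round.*

We first isolate the step that identifies deviators. Call $H$ **$k$-separating** if, for all distinct small $S,F$ with $S\cup F\ne N$, some player outside $S\cup F$ inspects a member of $S\triangle F$. A $k$-linked graph is $k$-separating: name the sets so that $S\not\subseteq F$, and take a witness of the scenario $(S,S,F)$.

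**Lemma 1.** *Let $H$ be $k$-separating, $S$ small, and $i\notin S$. Suppose $i$ holds a list $L_l$ for each player $l$, with $L_l=S\cap O(l)$ for all $l\notin S$. Then $S$ is the only small set $F\not\ni i$ such that $L_l=F\cap O(l)$ for all $l\notin F$.*

*Proof.* If $F\neq S$ were another, then $i\notin S\cup F$. Hence some $l\notin S\cup F$ has $S\cap O(l)\ne F\cap O(l)$. Both sets would equal $L_l$. ∎

*Proof of Theorem 1.* Fix policies $\tau_{-S}$ as in Definition 2.

**Construction.** A *job* is a tuple $\iota=(s,r,S,Q,F)$ in which $(S,Q,F)$ is a scenario, the sender $s$ lies outside $Q\cup F$, and the recipient $r$ lies in $S\setminus F$. For each job, fix a simple path $s=v_0,\dots,v_m$ to a witness in the key graph.

For $1\le h\le m$, choose an endpoint of $\{v_{h-1},v_h\}$ that is inspected by the other endpoint and lies outside $Q\cup O(S)$. This endpoint *owns* a pad $\kappa^\iota_h\in\mathbb G$. A *label* for player $i$ assigns values to the finitely many pads that $i$ owns. Player $i$ has one *conforming* device for each label. The label is part of the device's index, so its inspectors can read it.

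A conforming device of player $s$ reads a coin $c_s\in\mathbb G$ from its seed and encodes $(t_s,c_s)$ as a *secret* $z_s\in\mathbb G$. For a small $F$ and distinct $s,r\notin F$, the jobs with entries $s,r,F$ form the *bundle* $(s,r,F)$. It is nonempty, since it contains the job with $S=Q=\{r\}$.

For each of its bundles, the sender uses a fresh part of its seed to split $z_s$ into shares $\kappa_0^\iota$, one per job. It reads all but one share from the seed and chooses the last so that they sum to $z_s$. With a uniform seed, any proper subset of these shares is jointly uniform, whatever $z_s$ is. Put $\kappa^\iota_{m+1}=0$. Conforming devices run Algorithm 1.

> **Algorithm 1: conforming device of player $i$**
>
> 1. Let $L_i$ be the set of players in $O(i)$ whose devices do not conform. Send $L_i$ to everyone.
> 2. In the same round, consider each job $\iota=(s,r,S,Q,F)$ with $i=v_h$ for some $h$. If $L_i=F\cap O(i)$, send $r$ the *term* $\kappa^\iota_h\oplus\kappa^\iota_{h+1}$, marked with $\iota$.
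> 3. After the round, find the unique small $\hat S\not\ni i$ with $L_l=\hat S\cap O(l)$ for all $l\notin\hat S$.
> 4. For each $s\notin\hat S\cup\{i\}$, recover $z_s$ by adding the terms sent by the path members of all jobs in the bundle $(s,i,\hat S)$.
> 5. Let $c=\bigoplus_{s\notin\hat S}c_s$. Play coordinate $i$ of $\tau_{-\hat S}(t_{-\hat S};c)$.
>
> If a step cannot be completed, play a fixed action.

Step 2 uses only available information. Each pad it needs is owned by $i$ or by a path neighbor whom $i$ inspects. That neighbor lies outside $F$, so the test $L_i=F\cap O(i)$ guarantees that it conforms.

In the proposed equilibrium, every player submits a conforming device, with all pads and the seed drawn independently and uniformly.

Let a small coalition $Q$ deviate, where $Q=\emptyset$ covers the equilibrium path. Fix $t_Q$ and condition on the coalition's randomness. This fixes its devices and seeds, and hence the set $S\subseteq Q$ of nonconforming players.

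**Conforming devices are informed.** By Lemma 1, every $i\notin S$ finds $\hat S=S$. The paths of a bundle $(s,i,S)$ avoid $S$, so all their members conform and pass the test in Step 2. The terms of a job add up to its share, and the shares add up to $z_s$. This holds for any labels and seeds chosen by $Q\setminus S$. Thus the players outside $S$ play $\tau_{-S}(t_{-S};c)$, where $c=\bigoplus_{s\notin S}c_s$.

**Nonconforming devices learn nothing.** The action $a_S$ is a function of the pooled *view* of $S$: the labels it inspects, and the lists and terms it receives from conforming devices. The lists, and which terms are sent, are determined by $S$. We claim that the law of the view does not depend on $(z_s)_{s\notin Q}$.

Call a job *critical* if its $S$ and $Q$ entries are the actual sets $S$ and $Q$. Every bundle $(s,r,F)$ with $s\notin Q$ and $r\in S$ contains exactly one critical job. The witness $v_m$ of that job has
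$$L_{v_m}=S\cap O(v_m)\ne F\cap O(v_m),$$
so it withholds its term. For any value of $\kappa_0^\iota$, the remaining terms
$$\kappa_0^\iota\oplus\kappa_1^\iota,\ \dots,\ \kappa_{m-1}^\iota\oplus\kappa_m^\iota$$
are a bijective image of $(\kappa_1^\iota,\dots,\kappa_m^\iota)$ under a map that preserves the uniform measure. These pads are owned outside $Q\cup O(S)$. They are therefore uniform, independent of all other pads, seeds and types, and absent from the rest of the view.

We may thus replace the remaining terms of every critical job by fresh uniform variables, without changing the law of the view given the secrets. After this replacement, the view involves only a proper subset of the shares of each bundle whose sender is outside $Q$. These shares are jointly uniform whatever the secrets are. This proves the claim.

**No deviation is profitable.** By the claim, the law of $a_S$ does not depend on $(t_s,c_s)_{s\notin Q}$. Since $Q\ne N$, the sum $c$ contains at least one uniform coin drawn outside $Q$. So $c$ is uniform given $t$ and $a_S$, and the players outside $S$ follow $\tau_{-S}$ independently of $a_S$.

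For $Q=\emptyset$, the outcome is $\mu$. Otherwise, averaging over the coalition's randomness gives a lottery over pairs $(S,a_S)$ as in Definition 2. Such a lottery cannot strictly benefit all members of $Q$. ∎

**Proposition 1.** *For any $H$ and $R$, the outcome of a $k$-strong equilibrium is $k$-INTIR.*

*Proof.* Let $\tau_{-S}$ be the policy induced by the players outside $S$ when the members of $S$ are manual and silent. It depends on neither $t_S$ nor $a_S$. A coalition $Q$ can realize any lottery in Definition 2: it draws $(S,a_S)$, the members of $S$ stay manual and silent and play $a_S$, and its other members follow the equilibrium. ∎

**Theorem 2.** *If $H$ is not $k$-linked, some finite base game has an efficient $k$-INTIR policy whose payoff is not attained by any $k$-strong equilibrium of any one-round commitment game on $H$.*

The proof is in Appendix B. It covers mixed and type-dependent choices of device. We next show how sparse a linked graph can be.

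**Proposition 2.**

- (a) *The complete graph is $k$-linked for every $k\le n-1$.*
- (b) *The directed cycle through all $n$ players is $1$-linked.*
- (c) *Every $k$-separating graph, and so every $k$-linked graph, has at least $kn$ edges.*
- (d) *For each $k\ge2$ and all sufficiently large $n$, some $k$-linked graph has $8kn$ edges.*
- (e) *The cycle $1\to2\to3\to1$ with the added edge $(3,2)$ is not $1$-linked.*

The proof is in Appendix C. By (b), the payoff set of DiGiovanni and Clifton is attained in one round, with no signal, when each player inspects a single other player.

## 5 Implementation with Additional Rounds

In one round, a sender speaks before it knows who has deviated. A second round removes this difficulty and leaves only the problem of identification.

**Theorem 3.** *If $H$ is $k$-separating, every $k$-INTIR policy of every base game is $k$-implementable on $H$ in two rounds. Otherwise, some finite base game has an efficient $k$-INTIR policy whose payoff no $k$-strong equilibrium attains, for any device spaces and any $R$. The least number of edges of a $k$-separating graph is exactly $kn$.*

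The proof is in Appendix D.

We now ask what remains attainable when the folk theorem fails. For the rest of this section, let $k=1$ and allow devices to make public announcements as well.

We also allow partial verifiability in the sense of Green and Laffont (1986). Type $t_i$ can pass as any type in a set $M_i(t_i)\ni t_i$, where $t_i'\in M_i(t_i)$ implies $M_i(t_i')\subseteq M_i(t_i)$. The owner may load its device with any $t_i'\in M_i(t_i)$ in place of $t_i$. The device can then certify any type in $M_i(t_i')$. Full verifiability is the case $M_i(t_i)=\{t_i\}$, and no verifiability is the case $M_i(t_i)=T_i$.

Fix a target policy $\mu$ with payoff $x$. For a policy $\nu$ and a measurable $\phi:A_j\to A_j$, put
$$U_j(\nu;t_j,t_j',\phi)=\mathbb E_{t_{-j}\sim q(\cdot\mid t_j)}\,\mathbb E_{a\sim\nu(\cdot\mid t_j',t_{-j})}\,u_j\big(t,\phi(a_j),a_{-j}\big).$$
We say that $\nu$ **deters** $j$ if this is at most $x_j(t_j)$ for all $t_j$, all $t_j'\in M_j(t_j)$, and all $\phi$. A pair of players is **closed** if no third player inspects either of them.

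**Theorem 4.** *Let $H$ have at least one edge, let $R\ge3$, and allow public announcements and partial verifiability as above. A policy $\mu$ is $1$-implementable on $H$ in $R$ rounds if and only if:*

- (i) *$\mu$ is INTIR;*
- (ii) *$U_j(\mu;t_j,t_j',\mathrm{id})\le x_j(t_j)$ for all $j$, $t_j$, and $t_j'\in M_j(t_j)$;*
- (iii) *$\mu$ deters every player whom nobody inspects;*
- (iv) *for each closed pair, some single policy deters both of its members.*

*Moreover, (i)–(iv) hold for every Bayesian Nash equilibrium outcome, for any graph, any $R$, and any device spaces.*

*Proof sketch.* The devices announce whom they accuse. If nobody is accused, an inspected device acts as mediator. Otherwise at most two players are suspects, and when $n\geq3$ a third acts as mediator. Two suspects arise only from a closed pair. Conversely, either member of a closed pair can behave as though the other had deviated, so one response must deter both. The full proof is in Appendix E. ∎

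On the complete graph, (iii) is vacuous. So is (iv) when $n\ge3$, and for $n=2$ the product of the two punishment policies satisfies it. What remains is the condition of Forges (2013) under no verifiability, and that of DiGiovanni and Clifton under full verifiability.

Efficiency alone requires less than the whole folk theorem.

**Corollary 1.** *With verifiable types, public announcements, and $R\ge3$, every finite base game has an efficient $1$-implementable policy if and only if every player is inspected by someone.*

*Proof.* Suppose everyone is inspected. Let $\beta$ be the outcome of a Bayesian Nash equilibrium of the base game. At each $t$, choose an efficient $\mu(\cdot\mid t)$ that gives every player at least as much as $\beta(\cdot\mid t)$. Then $\beta$ deters everyone, and its marginals serve as punishments in Definition 1. So (i)–(iv) hold.

Now suppose nobody inspects $j$. Let $j$ play a Prisoner's Dilemma with one other player, and give the rest constant payoffs. By (iii), $j$ defects. By (i), so does the opponent. The outcome is inefficient. ∎

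## 6 Discussion

The folk theorem for conditional disclosure needs neither universal transparency nor a trusted signal. Against unilateral deviations, one auditor per agent is enough, if the audits form a cycle and devices can send private strings. In a one-round protocol, an inspection both verifies a commitment and delivers a key. This is why showing a device to an additional party can do harm.

Several limitations remain. Inspections are error-free, and the graph is commonly known. The construction uses infinite random strings and $n^{O(k)}$ pads, which we have not tried to optimize. Our devices recognize a prescribed family of devices, so we do not address the separate question, studied by DiGiovanni and Clifton, of implementation by simulation-based programs. For $k\ge2$, we also leave open the exact minimum number of inspections in one round.

## Appendix A: Why Richer Messages Are Needed

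Suppose there is no signal, there is one round, and each message is a type or nothing. Then the folk theorem fails even on the complete graph and with sealed seeds.

Take a complete information game with three players and five actions each. Players 1 and 2 always get $0$. Player 3 gets $1$ if $a_1\ne a_2$ or $a_3=a_1$, and $0$ otherwise. A common uniform action for players 1 and 2 shows that $(0,0,1/5)$ is feasible and INTIR.

Given any profile, let player 3 be manual and silent, and condition on the two devices it sees. Put $w(a)=\Pr(a_1=a_2=a)$. Its best reply earns $1-\sum_a w(a)+\max_a w(a)$. This exceeds $1/5$ unless $w(a)=1/5$ for all five actions.

Players 1 and 2 send each other at most one bit each, and their actions are independent given these two bits. If they agree almost surely, their common action therefore takes at most four values. So player 3 can always earn more than $1/5$.

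## Appendix B: Proof of Theorem 2

Take a scenario $(S,Q,F)$ and a vertex $s\notin Q$ whose component $K$ in the key graph contains no witness. Removing $F\setminus S$ from $Q$ does not change the key graph, so assume $Q\cap F\subseteq S$. Fix $r\in S\setminus F$.

**The game.** Player $s$ has a uniform type $\theta\in\{0,1\}$, and everyone else has one type. Each member of $S$ chooses whether to *bet*. Each member of $F$ chooses whether to *raid*. Player $r$ also makes a guess $g\in\{0,1\}$.

Player $s$ gets $1$ if nobody bets or raids and $g=\theta$, and gets $0$ otherwise. Every other player gets the sum of the following amounts, where they apply:

- If all of $S$ bet, each member of $Q$ gets $1$ when $g=\theta$ and $-1$ when $g\neq\theta$.
- If all of $F$ raid and $g\ne\theta$, each member of $F$ gets $1$.

Under the policy $\mu$, nobody bets or raids and $g=\theta$. It is efficient because it is the unique optimum of $s$.

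To see that $\mu$ is $k$-INTIR, let $\tau_{-D}$ prescribe no bets or raids, and prescribe $g=\theta$ whenever $r,s\notin D$. A coalition containing $s$ cannot benefit $s$. In a coalition containing $r$ but not $s$, player $r$ expects $0$ from every lottery: it is not in $F$, and it can bet only when its guess is uninformed. In a coalition containing neither, everyone gets $0$.

Suppose that a one-round $k$-strong equilibrium attains the payoff of $\mu$.

**World $F$.** Let the members of $F$ be manual and silent, and let everyone else follow the equilibrium. Then $g=\theta$ almost surely. If $F=\emptyset$, this follows from the payoff of $s$. Otherwise, by raiding and not betting, every member of $F$ earns $\Pr(g\ne\theta)$, where we use $Q\cap F\subseteq S$. This probability must be zero.

Let $B$ be the set of vertices that lie in $Q\cup O(S)$, and put $X=(d_j)_{j\in B}$. Let $Y$ be the messages from $K$ to $r$. Let $J=N\setminus(K\cup F)$, which contains $r$. Write $\zeta_i$ for the type and private randomness of player $i$. These variables are independent across players.

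A member of $K$ inspects nobody in $S\triangle F$, and any vertex it inspects outside $K$ lies in $B$. So $Y$ is a function of $(X,\zeta_K)$.

Any member of $K$ inspected by a member of $J$ also lies in $B$, because the inspector is either in $S$ or in another component. So $g$ is a function of $(X,Y,\zeta_J)$.

Each $d_j$ is a function of $\zeta_j$ alone, so $\zeta_K$ and $\zeta_J$ remain independent given $X$. Hence $g$ and $\theta$ are independent given $(X,Y)$. Since they are equal almost surely, $\theta=f(X,Y)$ almost surely for some measurable $f$.

**World $S$.** Now let $Q$ deviate. The members of $S$ are manual and silent. The members of $Q\setminus S$ follow the equilibrium and tell the coalition which devices they have drawn.

Members of $K$ see manual devices on $S\cap F$ in both worlds, and they inspect nobody in $S\triangle F$. So $(\theta,X,Y)$ has the same law as in world $F$. The manual members together know $X$ and $Y$. They all bet, and $r$ guesses $f(X,Y)$. Every member of $Q$ then earns $1$ instead of $0$, a contradiction. ∎

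## Appendix C: Proof of Proposition 2

(a) Every vertex of every key graph is a witness.

(b) Here $S=Q=\{r\}$ and $S\triangle F=S\cup F$. From any vertex, walk forward along the cycle until the next player lies in $S\cup F$. Each player entered is inspected only by its predecessor, which is not $r$. So the walk lies in the key graph, and it ends at a witness.

(c) Suppose the set $F$ of inspectors of some $j$ has fewer than $k$ members. Then $F$ and $F\cup\{j\}$ violate the separating condition, since their union has at most $k<n$ members. So every player has at least $k$ inspectors.

(d) Let $d=8k$. We use two facts about a uniformly random simple $d$-regular graph as $n\to\infty$:

- For every $\varepsilon>0$, its second adjacency eigenvalue satisfies $\lambda_2\le2\sqrt{d-1}+\varepsilon$ with probability tending to one (Friedman 2008).
- The probability that it has no cycle of length 3 or 4 tends to a positive limit (Bollobás 1980).

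So for large $n$ there is such a graph with no 3- or 4-cycle and with $\lambda_2<2\sqrt d$. Let adjacent players inspect each other, which gives $8kn$ inspections. By the Rayleigh quotient bound, the number of undirected edges leaving a nonempty set $U$ with $|U|\le n/2$ is at least
$$\tfrac12(d-\lambda_2)|U|>(4k-\sqrt{8k})|U|\ge2k|U|.\tag{1}$$

Given a scenario, let $W=N\setminus(Q\cup O(Q)\cup F)$. If $v\notin Q$ and $y\in Q$, then at most one neighbor of $v$ lies in $\{y\}\cup O(y)$, since two would give a cycle of length 3 or 4. Thus every $v\notin Q$ has at most $2k$ neighbors outside $W$.

It follows that $W$ is nonempty and connected, because otherwise its smallest component would violate (1). Every player outside $Q\cup F$ has a neighbor in $W$. Every edge between a vertex of the key graph and a member of $W$ belongs to the key graph. So all players outside $Q\cup F$ lie in one component of the key graph.

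Finally, a member of $S\setminus F$ has $8k$ neighbors. One of them lies outside $Q\cup F$, and it is a witness.

(e) In the scenario $(\{3\},\{3\},\emptyset)$, player 1 is isolated and is not a witness. ∎

## Appendix D: Proof of Theorem 3

The following lemma holds with or without public announcements.

**Lemma 2.** *Fix a strategy profile of a commitment game on $H$. Suppose nobody outside $S\cup F$ inspects a member of $S\triangle F$. Define the* common run *as follows. Members of $S\cap F$ are manual and silent. All others follow the profile, except that any inspection between $S\setminus F$ and $F\setminus S$ returns the manual device.*

*Then $S$ has a deviation, using only manual devices, under which the players outside $S$ act as in the common run, and $S$ learns the actions of $S\setminus F$ in that run. The same holds with $S$ and $F$ exchanged.*

*Proof.* The members of $S\cap F$ stay silent. The coalition privately draws and runs the strategies of $S\setminus F$. It shows these simulated players the manual device for members of $F$, the simulated devices for one another, and the real devices for anyone else they inspect. It passes their messages in both directions.

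Real members of $F\setminus S$ see manual devices on $S$. Players outside $S\cup F$ see manual devices on $S\cap F$ and inspect nobody in $S\triangle F$. So every real player outside $S$, and every simulated player, has the same inputs as in the common run. By induction on rounds, they send the same messages and choose the same actions. ∎

**Sufficiency.** Give each player one conforming device. It sends $L_i$ to everyone in round 1 and identifies the nonconforming set $S$ by Lemma 1. In round 2 it sends $(t_i,c_i)$ to the players outside $S$. It then acts as in Step 5 of Algorithm 1. Nothing seen by $S$ depends on the others' types or coins, so the last part of the proof of Theorem 1 applies.

**Necessity.** Let $S,F$ violate the separating condition, with $S\not\subseteq F$, and fix $i\notin S\cup F$. Consider the following complete information game. Each member of $S\cup F$ chooses whether to raid, and $i$ guards against either $S$ or $F$. Payoffs are $0$ except in these cases:

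- Each member of $S$ gets $1$ if all of $S$ raid and $i$ guards against $F$.
- Each member of $F$ gets $1$ if all of $F$ raid and $i$ guards against $S$.
- Player $i$ gets $1$ if nobody raids and it guards against $F$.

Let $\mu$ be the unique optimum of $i$, which is efficient. Let $\tau_{-D}$ prescribe no raids, and let $i$, if outside $D$, guard against $S$ exactly when $S\subseteq D$. No coalition can benefit $i$. A coalition without $i$ that does not contain $S$ gets $0$. If it contains $S$, its members in $S\setminus F$ get $0$. So $\mu$ is $k$-INTIR.

Suppose a $k$-strong equilibrium attains this payoff. Let $p$ be the probability that $i$ guards against $F$ in the common run. By Lemma 2, the members of $S$ can each earn at least $p$, so $p=0$. If $F\neq\emptyset$, its members can then each earn $1$. If $F=\emptyset$, the common run is equilibrium play, and $i$ gets $0$. Both cases are contradictions.

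**Number of edges.** The lower bound is Proposition 2(c). For the upper bound, let each $i$ inspect $i+1,\dots,i+k$ modulo $n$. Suppose that distinct small $S,F$ violate the separating condition, and take $w\in S\triangle F$. Let $y$ be the nearest player before $w$, in cyclic order, that lies outside $S\cup F$.

Since $y$ does not inspect $w$, the players $y+1,\dots,y+k$ lie strictly between $y$ and $w$. They therefore belong to $S\cup F$. As $y$ inspects them, they belong to $S\cap F$. But distinct small sets share at most $k-1$ players. ∎

## Appendix E: Proof of Theorem 4

**Necessity.** Take any Bayesian Nash equilibrium with outcome $\mu$. The proof of Proposition 1 gives (i). Type $t_j$ can do everything that a type $t_j'\in M_j(t_j)$ can do, which gives (ii).

If nobody inspects $j$, apply Lemma 2 to $\{j\}$ and $\emptyset$. The common run has outcome $\mu$. Type $t_j$ can reproduce it as any type $t_j'\in M_j(t_j)$, and then apply $\phi$ to the simulated action. This earns $U_j(\mu;t_j,t_j',\phi)$, which gives (iii).

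If $\{j,l\}$ is closed, apply Lemma 2 to $\{j\}$ and $\{l\}$, and let $\nu$ be the outcome of the common run. The same argument shows that $\nu$ deters both players, which gives (iv).

**Sufficiency.** Fix punishments $\tau_{-j}$ from (i), policies $\nu^{jl}$ from (iv), and an inspected player $h$. Give each player one conforming device, which ignores all messages not specified below.

In round 1, each device publicly announces the list $L_i\subseteq O(i)$ of nonconforming devices that it sees. A malformed announcement counts as empty. Call $j$ a *suspect* if $L_i=\{j\}\cap O(i)$ for all $i\ne j$.

If someone is accused, every suspect is either the accuser or the accused, so there are at most two suspects. Two suspects $j,l$ form a closed pair, because $\{j\}\cap O(i)=\{l\}\cap O(i)$ for every third player $i$. The announcements select one of four cases.

- **(A)** Nobody is accused. The *host* is $h$ and the policy is $\mu$.
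- **(B)** Someone is accused and $n=2$. Each device stops communicating and plays its punishment of the other, using its own seed.
- **(C)** Someone is accused, $n\ge3$, and $j$ is the only suspect. The host is the lowest-numbered other player and the policy is $\tau_{-j}$.
- **(D)** Someone is accused, $n\ge3$, and the suspects are $j,l$. The host is the lowest-numbered other player and the policy is $\nu^{jl}$.

In round 2, every device sends the host its seed and a certificate of its loaded type. In cases (A) and (D), if exactly one player $j$ fails to do so, the host switches to $\tau_{-j}$.

In round 3, the host adds the seeds of the players covered by its policy. It evaluates the policy at their types and this sum, and privately tells each of them its own action. Devices obey. In all unspecified cases they play a fixed action.

In the proposed equilibrium, players submit conforming devices with their true types and uniform seeds. The outcome is $\mu$. Let type $t_j$ deviate, and condition on its randomness.

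If its device conforms, case (A) applies. The sum of the seeds is uniform whatever seed $j$ chose. So the outcome is $\mu(\cdot\mid t_j',t_{-j})$ for its loaded type $t_j'$, even when $j$ is the host. By (ii), it does not gain.

If its device does not conform, then $j$ is a suspect, so one of the four cases applies. Case (A) occurs only if nobody inspects $j$. Hence $j$ is never the host. Before round 3, it sees nothing that depends on the others' types or seeds. The case, and its message to the host, are therefore fixed.

In cases (B) and (C), or if that message is missing or invalid, the others play $\tau_{-j}$ and tell $j$ nothing. By (i), it does not gain.

Otherwise, $j$ has certified some $t_j'\in M_j(t_j)$, the sum of the seeds is uniform, and $j$ learns only its recommended action. It earns $U_j(\mu;t_j,t_j',\phi)$ in case (A) and $U_j(\nu^{jl};t_j,t_j',\phi)$ in case (D), for some measurable $\phi$. By (iii) and (iv), respectively, this is at most $x_j(t_j)$. ∎
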